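# Order-Optimal Measurement Bounds for the ℓ₂-LASSO at Every Failure Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ℓ₂-LASSO estimates a $k$-sparse signal $x_0\in\mathbb R^n$ from measurements $y=Ax_0+z\in\mathbb R^m$. When $A$ has i.i.d. Gaussian entries, it needs $m$ of order $k\log(en/k)$. We determine, up to absolute constant factors, how many measurements it needs when the distribution of $A$ may be chosen freely. Let $2\le k\le n$, $t\ge1$ and $\beta=\min\{\log(en/k),t\}$. To recover each fixed signal from noiseless data with probability $1-e^{-t}$, the optimal number of measurements is of order
$$k+\frac{k\beta}{\log(2+k\beta/t)}.$$
Requiring also an error of at most $K\|z\|_2$ for every $z$ adds the term $k\log(en/k)/\log K$. Here the columns have unit average energy and $K$ exceeds an absolute constant. We also bound the $\ell_1$ error of the ℓ₂-LASSO on most signals, for any matrix with orthonormal rows, in terms of its noiseless failure probability. Finally, for $m/k$ above an absolute constant, we show that the largest number of $(k-1)$-faces of a centrally symmetric $m$-polytope with $2n$ vertices is $(1-k^{-\Theta(m/k)})\binom{2n}{k}$ for large $n$.

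## 1. Introduction

### 1.1 Motivation

Let $x_0\in\mathbb R^n$ have at most $k$ nonzero entries, and let $y=Ax_0+z\in\mathbb R^m$. The ℓ₂-LASSO, or square-root LASSO [2], returns
$$\hat x\in\arg\min_x\ \Phi(x),\qquad \Phi(x):=\|y-Ax\|_2+\frac{\lambda}{\sqrt m}\|x\|_1. \tag{1}$$

Thrampoulidis, Panahi, Guo and Hassibi [1] compute its limiting error for i.i.d. Gaussian $A$. At small noise, the normalized squared error is $\mathbf D/(m-\mathbf D)$, where $\mathbf D$ is a Gaussian squared distance. They point out that the smallest value of $\mathbf D$, which is of order $k\log(en/k)$, is also the threshold for noiseless recovery.

For that ensemble, exact recovery, stability to noise and a very small failure probability all arrive at the same order of $m$. The analysis therefore cannot tell which of these properties makes the measurements necessary, or whether another matrix could do with fewer. We answer both questions.

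### 1.2 Contribution

We optimize over all distributions of $A$ with $\mathbb E\|A\|_F^2\le n$. For each fixed signal, we ask that with probability $1-e^{-t}$ the error be at most $K\|z\|_2$ for every $z$. Put
$$\Lambda=\log(en/k),\qquad \beta=\min\{\Lambda,t\},\qquad R=\log(2+k\beta/t). \tag{2}$$
For $2\le k\le n$, $t\ge1$ and $K$ above an absolute constant, Theorem 3.1 shows that the optimal number of measurements is, up to absolute constant factors,
$$M:=k+\frac{k\beta}{R}+\frac{k\Lambda}{\log K}. \tag{3}$$

The main point is the middle term, which is present even without noise. In the noiseless problem:

- a failure probability polynomially small in $k$ costs order $k$ measurements, for every $n$;
- failure probability $e^{-k}$ costs order $k\Lambda/\log(2+\Lambda)$, when $\Lambda\le k$;
- failure probability $e^{-k\Lambda}$ costs order $k\Lambda$.

The lower bound holds for every matrix. The upper bound comes from Gaussian matrices whose entries are $\mathcal N(0,1/m)$, as in [1], but whose columns are correlated at many scales. The constants are large, and we make no claim about practical problem sizes.

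Two further results follow from the same arguments. Theorem 3.3 shows that, for any matrix with orthonormal rows, sufficiently reliable noiseless recovery forces stability in $\ell_1$ error on most slightly sparser signals. Theorem 3.4 concerns the face numbers of centrally symmetric polytopes.

### 1.3 Relevant Literature

The Gaussian recovery threshold is computed in [5, 6, 7], and the corresponding LASSO errors in [1, 3, 8]. The analysis has since been extended to correlated Gaussian matrices [9], and the threshold has been established for a class of deterministic matrices [10]. These works study a given matrix or ensemble.

If $\ell_1$ minimization must recover *all* $k$-sparse signals with one matrix, order $k\Lambda$ measurements are necessary [11, 12]. For a fixed signal, lower bounds of this order are known when stable recovery is required [14]. The dependence on the failure probability has been studied for general decoders and signals that are not exactly sparse [15]. These bounds do not cover noiseless recovery of a fixed sparse signal. For that task, $O(k)$ measurements suffice with other decoders [16, 17], and with linear programming when the signal is nonnegative [18].

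Recovery by $\ell_1$ minimization is equivalent to a statement about the faces of a centrally symmetric polytope [24]. In dimension $m$, with many vertices, the smallest possible fraction of missing $(k-1)$-faces is known to lie between about $2^{-m}$ [20] and $k^2\,2^{-3m/(20k^22^k)}$ [21]. Novik [22, Problem 4.7] asks for this fraction, or at least for better bounds. We improve both bounds for large $k$ and determine the exponent up to a constant factor when $m/k$ is large. The polytopes in [21] are explicit, whereas ours are random.

Several of our tools are borrowed. The lower bound refines the volume argument of Danzer and Grünbaum [13], as used in [11, 12, 20]. The packing argument for the last term of (3) is standard (compare [14]). Lemma 2.3 is the argument of [4] after a change of variables. The construction draws on the clustering of vertices in [21], the hashing and position encoding in [17], and the peaked dual certificates of [19].

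## 2. Analysis

### 2.1 Problem Setup

Throughout, $2\le k\le n$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive absolute constants.

**Definition.** Let $t\ge1$ and $0<K\le\infty$. An integer $m$ is *$(t,K)$-achievable* if there are a random matrix $A\in\mathbb R^{m\times n}$ with $\mathbb E\|A\|_F^2\le n$ and a number $\lambda>0$ such that the following holds. For each fixed $k$-sparse $x_0$, with probability at least $1-e^{-t}$,
$$\|\hat x-x_0\|\le K\|z\|\quad\text{for every }z\in\mathbb R^m\text{ and every minimizer }\hat x\text{ of (1)}. \tag{4}$$
For $K=\infty$, condition (4) means only that $\hat x=x_0$ when $z=0$. The least achievable $m$ is denoted by $m_*(t,K)$.

The noise may depend on $A$. For independent Gaussian noise of variance $\sigma^2$, we have $\|z\|\approx\sigma\sqrt m$, so $K$ controls the normalized error studied in [1].

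### 2.2 Preliminaries

A *$k$-pattern* is a vector $s\in\{0,\pm1\}^n$ with exactly $k$ nonzero entries. If its support is $S$, let
$$\partial_s=\{v: v_S=s_S,\ \|v\|_\infty\le1\},\qquad \psi_s(w)=\max_{v\in\partial_s}\langle v,w\rangle=\langle s,w\rangle+\|w_{S^c}\|_1 .$$
Suppose that $s_i(x_0)_i=|(x_0)_i|$ for all $i$. Then $\|x_0+w\|_1-\|x_0\|_1\ge\psi_s(w)$. By the triangle inequality,
$$\Phi(x_0+w)\le\Phi(x_0)\quad\Longrightarrow\quad\|Aw\|+\frac{\lambda}{\sqrt m}\psi_s(w)\le2\|z\|. \tag{5}$$

The formula $|y|_A=\min\{\|x\|_1:Ax=y\}$ defines a norm on the range of $A$. We call a $k$-pattern $s$ *tight* if $|As|_A=k$. We say that *basis pursuit recovers* $s$ if $s$ is the unique minimizer in the definition of $|As|_A$.

If (1) recovers $s$ at $z=0$, then so does basis pursuit, because $\Phi$ is proportional to $\|x\|_1$ on $\{Ax=As\}$. If basis pursuit recovers $s$, then $s$ is tight. Moreover, no nonzero kernel vector is then supported on $S$, since the $\ell_1$ norm would be affine along it near $s$. Hence
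$$m_*(t,K)\ge k. \tag{6}$$

### 2.3 What a Small Failure Probability Forces

If failures are rare enough, a typical pattern stays tight after *any* $j$ entries are added to it. We choose these entries with signs opposite to those of a second pattern. This forces the images of the two patterns apart.

**Lemma 2.1.** *Let $A\in\mathbb R^{m\times n}$ and let $1\le j\le k/2$ be an integer. Suppose that the fraction $p$ of $k$-patterns that are not tight satisfies $p\,2^j\binom nj\le\frac12$. Then*
$$\left(\frac kj\right)^m\ \ge\ \frac12\binom{k-j}{j-1}^{-1}\left(\frac n{k-j}\right)^{k-2j+1}. \tag{7}$$

*Proof.* Put $k'=k-j$. Call a $k'$-pattern *safe* if all its extensions to $k$-patterns are tight. There are at most $2^j\binom nj$ extensions, and a uniform extension of a uniform $k'$-pattern is a uniform $k$-pattern. So at least half of the $k'$-patterns are safe.

Let $s$ be safe, and let $s'$ be a $k'$-pattern with at least $j$ support indices outside the support of $s$. Let $T$ consist of $j$ such indices, and let $s'_T$ be $s'$ set to zero outside $T$. The pattern $s-s'_T$ extends $s$, so
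$$k=|A(s-s'_T)|_A\le|A(s-s')|_A+\|s'-s'_T\|_1=|A(s-s')|_A+k-2j .$$
Thus $|As-As'|_A\ge2j$.

Every other $s'$ shares at least $k'-j+1$ support indices with $s$. The fraction of these is at most
$$\alpha=\binom{k'}{j-1}(k'/n)^{k-2j+1}.$$
Greedy selection therefore gives at least $1/(2\alpha)$ safe patterns whose images are $2j$-separated in $|\cdot|_A$. The open balls of radius $j$ around these images are disjoint, and they lie in the ball of radius $k'+j=k$. Comparing volumes in the range of $A$ gives $1/(2\alpha)\le(k/j)^m$. ∎

**Proposition 2.2.** *If $m$ is $(t,K)$-achievable, then $m\ge k\beta/(100R)$. If also $5\le K<\infty$, then $m\ge k\Lambda/(8\log K)$.*

*Proof.* For the first bound, (6) lets us assume that $\beta\ge100R$. In particular, $\beta\ge69$. Put
$$n'=\lfloor ke^{\beta/4}\rfloor,\qquad j=\left\lceil\tfrac14\min\{t/\beta,\,k\}\right\rceil .$$
Since $\beta\le\Lambda$, we have $n'\le n$. Since $t/\beta\ge1$ and $k\ge2$,
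$$j\le t/\beta,\qquad j\le k/2,\qquad k-2j+1\ge k/4,\qquad k/j\le4\max\{k\beta/t,1\}\le e^{2R}.$$

Restrict $A$ to its first $n'$ columns. By averaging, some realization has a fraction $p\le e^{-t}$ of patterns that are not tight. Also,
$$2^j\binom{n'}j\le\left(\frac{2en'}j\right)^j\le e^{j(2+2R+\beta/4)}\le e^{j\beta/2}\le e^{t/2}.$$
Lemma 2.1 applies and yields
$$2Rm\ge\frac k4\log\frac{n'}k-k\log2\ge\frac{k\beta}{16}-k\ge\frac{k\beta}{32}.$$

For the second bound, (6) lets us assume that $\Lambda\ge8$. A uniform $k$-pattern satisfies $\mathbb E\|As\|^2\le k$. Hence, for some realization of $A$, a fraction at least $1-e^{-1}-\frac14\ge\frac13$ of the patterns satisfy both (4) and $\|As\|\le2\sqrt k$. For two such patterns, applying (4) at $y=A(s+s')/2$ gives
$$\|s-s'\|\le K\|As-As'\|.$$

The fraction of patterns that share more than $k/2$ support indices with a given one is at most $2^k(k/n)^{k/2}$. All other patterns are at distance at least $\sqrt k$ from it. Greedy selection and a Euclidean volume comparison give
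$$\tfrac13\,2^{-k}(n/k)^{k/2}\le(1+4K)^m .$$
Therefore $2m\log K\ge k\Lambda/2-2k\ge k\Lambda/4$. ∎

### 2.4 Introducing a Multiscale Gaussian Matrix

Assume that $m\ge10^5k$, and set
$$d=\lfloor m/(1600k)\rfloor\ge62,\qquad\rho=1/16,\qquad Q=4^d,\qquad\mu=9\sqrt d .$$
Let $L$ be the least positive integer with $kQ^L\ge n$. Then
$$2^L\le2(n/k)^{1/(2d)}. \tag{8}$$

Choose a set $\mathcal A$ of $Q$ points in the unit ball of $\mathbb R^d$ with pairwise distances at least $1/4$. Such a set exists because a maximal $1/4$-separated set is a $1/4$-net, and so has at least $4^d$ points.

**The forest.** A *leaf* is a sequence $\omega=(\omega_0,\dots,\omega_L)$ with $\omega_0\in\{1,\dots,kQ\}$ and $\omega_1,\dots,\omega_L\in\mathcal A$. Its prefixes $\omega|\ell=(\omega_0,\dots,\omega_\ell)$ are the *nodes* on its path. Level $\ell$ has $kQ^{\ell+1}$ nodes. Define
$$\varphi(\omega)=\sum_{\ell=1}^L\rho^\ell\omega_\ell,\qquad\theta(\omega)=\left(\sqrt{1-\|\varphi(\omega)\|^2},\ \varphi(\omega)\right)\in\mathbb R^{d+1}.$$
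We have $\|\varphi\|\le1/15$ and $\|\theta\|=1$. If $\omega$ and $\omega'$ first differ at position $q\ge1$, then
$$\|\varphi(\omega)-\varphi(\omega')\|\ge\rho^q\left(\tfrac14-\tfrac2{15}\right)\ge\rho^{q+1}.$$
Consequently,
$$0\le\langle\theta(\omega),\theta(\omega')\rangle\le1-\tfrac12\rho^{2q+2}. \tag{9}$$

**The matrix.** Let $\mathbb R^N$ consist of one block $\mathbb R^{d+1}$ for each node. To a leaf $\omega$, associate the vector that equals $\rho^{5\ell}\theta(\omega)$ in block $\omega|\ell$, for $0\le\ell\le L$, and vanishes elsewhere. These vectors have a common norm $\Gamma\in[1,2]$.

Let $\pi$ be a uniformly random injection from $\{1,\dots,n\}$ into the leaves. Let $W\in\mathbb R^{N\times n}$ have the vector of $\pi(i)$ as its $i$th column. Distinct columns use distinct blocks at level $L$, so
$$\|Ww\|\ge\rho^{5L}\|w\|. \tag{10}$$
With $G\in\mathbb R^{m\times N}$ standard Gaussian and independent of $\pi$, put
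$$A=\frac{GW}{\Gamma\sqrt m},\qquad\lambda=\frac\mu\Gamma . \tag{11}$$
Every entry of $A$ is $\mathcal N(0,1/m)$.

By (9), a single block can pick out any one leaf below its node, however many such leaves there are. Deeper blocks have small weights and are expensive to use. They will be needed only when two support indices share a node.

### 2.5 Analyzing Gordon's Bound

We use the expectation form of Gordon's inequality [23, Lemma 3.1]. For a compact subset $\mathcal T$ of the unit sphere of $\mathbb R^N$ and a continuous function $\psi$ on it,
$$\mathbb E\min_{v\in\mathcal T}\big(\|Gv\|+\psi(v)\big)\ge\mathbb E\|g\|+\mathbb E\min_{v\in\mathcal T}\big(\langle h,v\rangle+\psi(v)\big),$$
where $g\in\mathbb R^m$ and $h\in\mathbb R^N$ are standard Gaussian vectors.

For fixed $\pi$, the counterpart of $\mathbf D(\lambda)$ in [1] is
$$\mathbf D_s=\mathbb E\,\mathrm{dist}^2(h,U_s),\qquad U_s=\{u\in\mathbb R^N:W^Tu\in\mu\,\partial_s\}.$$

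**Lemma 2.3.** *Fix $\pi$, $s$ and $\tau>0$. With probability at least $1-e^{-\tau^2/2}$, every $w\in\mathbb R^n$ satisfies*
$$\|GWw\|+\mu\psi_s(w)\ge\left(\sqrt{m-1}-\sqrt{\mathbf D_s}-\tau\right)\|Ww\| .$$

*Proof.* By homogeneity and (10), it suffices to consider $\|Ww\|=1$. For $u\in U_s$ we have $\mu\psi_s(w)\ge\langle u,Ww\rangle$. Hence
$$\langle h,Ww\rangle+\mu\psi_s(w)\ge-\mathrm{dist}(-h,U_s).$$
By Gordon's inequality and $\mathbb E\|g\|\ge\sqrt{m-1}$, the minimum of $\|GWw\|+\mu\psi_s(w)$ has mean at least $\sqrt{m-1}-\sqrt{\mathbf D_s}$. This minimum is a 1-Lipschitz function of $G$, so Gaussian concentration finishes the proof. ∎

#### 2.5.1 Collisions

Fix a set $S$ of $k$ indices, and call the leaves $\pi(i)$, $i\in S$, *marked*. For $0\le\ell<L$, let $Z_\ell$ be $k$ minus the number of level-$\ell$ nodes on the paths of marked leaves. Put
$$j_\ell=\lfloor k\rho^{11(\ell+1)}\rfloor+1,\qquad J=\min_{0\le\ell<L}(\ell+1)j_\ell .$$

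**Lemma 2.4.** *With probability at least $1-\frac12e^{-dJ/3}$,*
$$Z_\ell\le k\rho^{11(\ell+1)}\quad\text{for all }0\le\ell<L. \tag{12}$$
*Moreover,*
$$\max\left\{\tfrac1{32}\log(2k),\ 2^{-44}k\,(k/n)^{22/d}\right\}\le J\le k. \tag{13}$$

*Proof.* Place the marked leaves one at a time. Then $Z_\ell$ counts those that land below a level-$\ell$ node already visited. There are at least $2k$ leaves. So, given the past, each placement does this with probability at most $2Q^{-(\ell+1)}$. Using $\rho^{-11}=4^{22}$ and $2e\le4^2$, we obtain
$$\mathbb P(Z_\ell\ge j_\ell)\le\left(\frac{2ek}{j_\ell\,Q^{\ell+1}}\right)^{j_\ell}\le4^{(24-d)(\ell+1)j_\ell}\le2^{-d(\ell+1)j_\ell}.$$
The sum over $\ell$ is at most $2^{-dJ/2}\sum_\ell2^{-d(\ell+1)/2}\le\frac12e^{-dJ/3}$.

For (13), the inequality $k<j_\ell\,2^{44(\ell+1)}$ gives
$$\log(2k)\le j_\ell+31(\ell+1)\le32(\ell+1)j_\ell .$$
The second lower bound follows from $J\ge k2^{-44L}$ and (8). Finally, $J\le j_0\le k$. ∎

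#### 2.5.2 The Gaussian Squared Distance

**Lemma 2.5.** *If (12) holds, then $\mathbf D_s\le400\,dk$ for every pattern $s$ with support $S$.*

*Proof.* Given $h$, we construct a nearby point $u\in U_s$.

*Step 1: construction.* For a node $\nu$ at level $\ell$, let
$$\bar h_\nu=h_\nu\mathbf 1\{\|h_\nu\|\le T_\ell\},\qquad T_\ell=8\sqrt{(\ell+1)d}.$$
Set $b_q=\sum_{\ell\ge q}\rho^{5\ell}T_\ell$. Since $\sqrt{\ell+1}\le2^\ell$,
$$b_q\le\tfrac87\sqrt d\,\rho^{4q}\le\tfrac14\mu\rho^{2q+2}\quad(q\ge1),\qquad b_0\le\mu. \tag{14}$$

Call a node *crowded* if it lies on the paths of at least two marked leaves. The crowded nodes form an initial segment of each path. For $i\in S$, let $\nu_i$ be the first node on the path of $\pi(i)$ that is not crowded, and let $\ell(i)$ be its level. Define
$$u_{\nu_i}=\rho^{-5\ell(i)}\Big(\mu s_i\,\theta(\pi(i))-\sum_{\ell>\ell(i)}\rho^{5\ell}\,\bar h_{\pi(i)|\ell}\Big).$$
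Put $u_\nu=0$ at crowded nodes, and $u_\nu=\bar h_\nu$ at all remaining nodes. Every node strictly below some $\nu_i$ is of this last kind.

*Step 2: feasibility.* For a leaf $\omega$, let
$$v(\omega)=\sum_{\ell=0}^L\rho^{5\ell}\langle u_{\omega|\ell},\theta(\omega)\rangle,$$
so that $(W^Tu)_i=v(\pi(i))$. By construction, $v(\pi(i))=\mu s_i$ for $i\in S$. If the path of $\omega$ avoids every $\nu_i$, then $|v(\omega)|\le b_0\le\mu$.

Any other leaf $\omega$ lies below some $\nu_i$ and first differs from $\pi(i)$ at a position $q>\ell(i)$. Then
$$v(\omega)=\mu s_i\langle\theta(\pi(i)),\theta(\omega)\rangle+\sum_{\ell\ge q}\rho^{5\ell}\big\langle\bar h_{\omega|\ell}-\bar h_{\pi(i)|\ell},\,\theta(\omega)\big\rangle .$$
By (9) and (14),
$$|v(\omega)|\le\mu\left(1-\tfrac12\rho^{2q+2}\right)+2b_q\le\mu.$$
Thus $u\in U_s$.

*Step 3: distance.* At a level-$\ell$ node with $u_\nu=\bar h_\nu$, the Cauchy–Schwarz inequality and Gaussian concentration give
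$$\mathbb E\|h_\nu-u_\nu\|^2\le(d+3)\,e^{-(T_\ell-\sqrt{d+1})^2/4}\le(d+3)\,e^{-9(\ell+1)d}.$$
Level $\ell$ has $k4^{(\ell+1)d}$ nodes, so these nodes contribute at most $k$ in total.

A crowded node contributes $d+1\le2d$.

The vector $u_{\nu_i}$ is independent of $h_{\nu_i}$ and has norm at most $2\mu\rho^{-5\ell(i)}$. So $\nu_i$ contributes at most
$$d+1+4\mu^2\rho^{-10\ell(i)}\le326\,d\,\rho^{-10\ell(i)}.$$

At most $Z_\ell$ nodes of level $\ell$ are crowded, and at most $2Z_\ell$ indices have $\ell(i)=\ell+1$. By (12),
$$\mathbf D_s\le k+326\,dk+654\,d\sum_{\ell=0}^{L-1}\rho^{-10(\ell+1)}Z_\ell\le\left(327+\tfrac{654}{15}\right)dk\le400\,dk.\qquad∎$$

### 2.6 Back to the LASSO

**Proposition 2.6.** *Let $m\ge10^5k$, and let $A,\lambda$ be given by (11). Fix $S$ with $|S|=k$. With probability at least $1-e^{-dJ/3}$, the following holds for all $x_0$ supported in $S$, all $z$, and all $x$ with $\Phi(x)\le\Phi(x_0)$:*
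$$\|x-x_0\|\le2^{25}(n/k)^{10/d}\,\|z\| .$$

*Proof.* Condition on a $\pi$ that satisfies (12). By Lemma 2.5, $\mathbf D_s\le m/4$ for all $2^k$ patterns with support $S$. Apply Lemma 2.3 to each of them with $\tau=\sqrt m/4$. Outside an event of probability $2^ke^{-m/32}\le\frac12e^{-dJ/3}$, all of them satisfy
$$\|GWw\|+\mu\psi_s(w)\ge\tfrac15\sqrt m\,\|Ww\|\quad\text{for all }w .$$
Choose $s$ to agree with the signs of $x_0$, and take $w=x-x_0$. By (5) and (11), the left side is at most $2\Gamma\sqrt m\|z\|$. Hence $\|Ww\|\le20\|z\|$. Now apply (10), (8) and Lemma 2.4. ∎

The condition $\Phi(x)\le\Phi(x_0)$ holds for every minimizer of (1). When $z=0$, it also holds for every solution of basis pursuit.

## 3. Results

### 3.1 Arbitrary Failure Probability

**Theorem 3.1 (Number of measurements).** *There are absolute constants $c,C,K_0$ such that, for all $2\le k\le n$, $t\ge1$ and $K_0\le K\le\infty$,*
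$$cM\le m_*(t,K)\le CM,\qquad M=k+\frac{k\beta}{\log(2+k\beta/t)}+\frac{k\log(en/k)}{\log K},$$
*where $\beta=\min\{\log(en/k),t\}$. For $K=\infty$ the last term is zero, and the same bounds hold with basis pursuit in place of (1).*

*Proof.* The lower bound combines (6) and Proposition 2.2. The proofs for the first two terms used only recovery by basis pursuit.

For the upper bound, take $K_0=2^{52}$. Let $d=\lceil C_1M/k\rceil$ and $m=1600\,dk$, where $C_1$ is a sufficiently large absolute constant. We apply Proposition 2.6.

If $K$ is finite, then $d\ge20\Lambda/\log K$. The error factor is thus at most $2^{25}\sqrt K\le K/2$. It remains to bound the failure probability $e^{-dJ/3}$. We use (13) and $d\ge C_1\beta/R$, and distinguish three cases.

*Case $t\le\Lambda$.* Here $\beta=t$ and $R=\log(2+k)\le\log(2k)$. Hence $dJ\ge C_1t/32\ge3t$.

*Case $\Lambda<t\le k\Lambda$.* Here $\beta=\Lambda$ and $e^R\le3k\Lambda/t$. Also $22\Lambda/d\le R/2$. Since $e^{R/2}\ge R$,
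$$dJ\ge2^{-44}C_1\frac{k\Lambda}R\,e^{-R/2}\ge2^{-44}C_1\,\frac t3\cdot\frac{e^{R/2}}R\ge3t .$$

*Case $t>k\Lambda$.* Here $\beta=\Lambda$ and $R\le2$, so $d\ge C_1\Lambda/2$ and $dJ\ge6k\Lambda$. There are at most $e^{k\Lambda}$ supports. With probability at least $3/4$, Proposition 2.6 therefore holds for all of them at once. With probability at least $1/2$, $\|A\|_F^2\le2n$.

Fix a realization with both properties, and divide $A$ and $\lambda$ by $\sqrt2$. This multiplies the error factor by $\sqrt2$. The resulting matrix is admissible and never fails. ∎

The assumption $k\ge2$ is needed. For $k=1$, the vertices of a regular $2n$-gon give exact recovery with $m=2$.

Once $m$ exceeds its threshold by a constant factor, an i.i.d. Gaussian matrix fails with probability exponentially small in $m$. For large $k$, no matrix with that reliability can use a smaller order of measurements.

**Corollary 3.2.** *For each $a>0$ there are $k_0(a)$ and $c(a)>0$ with the following property. Let $k\ge k_0(a)$. If basis pursuit with a random $m\times n$ matrix recovers each fixed $k$-sparse signal with probability at least $1-e^{-am}$, then $m\ge c(a)\,k\log(en/k)$.*

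*Proof.* Rescaling each realization of the matrix does not affect basis pursuit. We may thus apply Theorem 3.1 with $t=am\ge ak\ge1$. If $t\le\Lambda$, it gives $m\ge c\,k\,am/\log(2+k)$, which is impossible for large $k$. So $\beta=\Lambda$, and the ratio $r=k\Lambda/m$ satisfies $cr\le\log(2+r/a)$. This bounds $r$ in terms of $a$. ∎

### 3.2 Stability for an Arbitrary Matrix

In [1, 8], the thresholds for noiseless and stable recovery are found to agree for Gaussian matrices. The idea behind Lemma 2.1 gives a version of this fact for all matrices. Basis pursuit depends only on the row space of $A$, so we take the rows to be orthonormal.

**Theorem 3.3 (Reliability implies stability).** *Let $A\in\mathbb R^{m\times n}$ have orthonormal rows, and let $\lambda=\sqrt{m/(4n)}$. Suppose that basis pursuit recovers all but a fraction $p$ of the $k$-patterns. Let $1\le j\le k/2$ be an integer. Then all but a fraction $p\,(2en/j)^{2j}$ of the $(k-j)$-patterns $s$ have the following property. For every $x_0$ with sign pattern $s$, every $z$, and every minimizer of (1),*
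$$\frac1n\|\hat x-x_0\|_1\le\frac{6n}j\cdot\frac{\|z\|}{\sqrt n}.$$

*Proof.* Call $s$ *good* if every $k$-pattern obtained from it by reversing at most $j$ signs and adding $j$ entries is tight. Reversing the signs at prescribed ranks within the support preserves the uniform distribution on patterns. As in Lemma 2.1, the fraction of patterns that are not good is therefore at most
$$p\,2^j\binom nj\sum_{i\le j}\binom ki\le p\,(2en/j)^{2j}.$$

Let $s$ be good, with support $S$, and let $w=\hat x-x_0$. Put $r_i=(s_iw_i)_+$ for $i\in S$ and $r_i=|w_i|$ for $i\notin S$. Then
$$\|w\|_1=2\sum_ir_i-\psi_s(w). \tag{15}$$

Let $T$ index the $j$ largest $r_i$. We modify $s$ in three steps:

- reverse its sign at each $i\in T\cap S$ with $r_i>0$;
- add an entry at each $i\in T\setminus S$, with sign opposite to that of $w_i$ (either sign if $w_i=0$);
- add arbitrary further entries until there are $k$.

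The resulting pattern $s'$ is tight. By linear programming duality, there is a vector $v=A^Tu\in\partial_{s'}$, and $\|u\|=\|v\|\le\sqrt n$. Comparing coordinates gives
$$0\le2\sum_{i\in T}r_i\le\psi_s(w)-\langle v,w\rangle\le\psi_s(w)+\sqrt n\|Aw\| .$$
On the other hand, (5) reads $\psi_s(w)+2\sqrt n\|Aw\|\le4\sqrt n\|z\|$. Together, these imply
$$\sum_{i\in T}r_i\le2\sqrt n\|z\|,\qquad-\psi_s(w)\le\sqrt n\|Aw\|\le4\sqrt n\|z\| .$$
Since $\sum_ir_i\le(n/j)\sum_{i\in T}r_i$, equation (15) gives $\|w\|_1\le(4n/j+4)\sqrt n\|z\|$. Finally, $n/j\ge2$. ∎

For example, suppose that $k$ is proportional to $n$ and $p\le e^{-an}$. Take $j=\lfloor bn\rfloor$ with $b>0$ sufficiently small. Then, outside a fraction $e^{-an/2}$ of the patterns, the mean absolute error is at most $(12/b)\|z\|/\sqrt n$.

### 3.3 Centrally Symmetric Polytopes

Let $f(m,n,k)$ be the largest number of $(k-1)$-dimensional faces of a centrally symmetric $m$-dimensional polytope with $2n$ vertices.

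**Theorem 3.4 (Missing faces).** *There is an absolute constant $c>0$ such that, for $k\ge2$, $m\ge10^5k$ and all $n\ge n_0(m,k)$,*
$$\frac18\,k^{-1-m/(k-1)}\ \le\ 1-\frac{f(m,n,k)}{\binom{2n}k}\ \le\ k^{-cm/k}.$$

*Proof.* For the left inequality, let the vertices be $\pm a_1,\dots,\pm a_n$, and let $A$ have columns $a_i$. The polytope is the unit ball of $|\cdot|_A$.

Each $(k-1)$-face contains $k$ affinely independent vertices, and these determine the face. They include no antipodal pair, and their barycenter is on the boundary. So they form a tight pattern, and the number of $(k-1)$-faces is at most the number of tight $k$-patterns.

Let $n'=\lfloor2k^{1+m/(k-1)}\rfloor$. Then $n'>2(k-1)k^{m/(k-1)}$, so (7) fails for $n'$ columns and $j=1$. By Lemma 2.1, every set of $n'$ columns has a fraction greater than $1/(4n')$ of patterns that are not tight. These patterns are not tight for $A$ either. Averaging over the sets of columns, and using $2^k\binom nk\le\binom{2n}k$, proves the left inequality.

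For the right inequality, apply Proposition 2.6 with $n_1$ columns, where $n_1$ is much larger than $n$. Call a support *good* if basis pursuit recovers every signal supported in it. By (13), some realization has a fraction at least $1-p_0$ of good supports, where $p_0=(2k)^{-d/96}$.

Delete the columns that lie in no good support. At least $n$ columns remain if $n_1$ is large enough. By averaging, we can keep exactly $n$ of them so that a fraction at least $1-p_0$ of their supports is good. If necessary, enlarge the row space to dimension $m$. These operations preserve unique recovery.

Let $P$ be the convex hull of the retained columns and their negatives. Every 1-pattern is recovered, so $P$ has exactly $2n$ vertices. If a $k$-pattern $s$ is recovered, then $As/k$ has a unique representation as a convex combination of the vertices. The $k$ vertices used therefore span a $(k-1)$-face. Hence
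$$f(m,n,k)\ge(1-p_0)\,2^k\binom nk .$$
As $n\to\infty$, we have $2^k\binom nk/\binom{2n}k\to1$. Since $p_0<k^{-d/96}$ and $d\ge m/(3200k)$, the claim follows. ∎

## 4. Conclusion

The factor $\log(en/k)$ in the number of measurements for the ℓ₂-LASSO has two separate causes: a small failure probability and a small amplification of noise. Theorem 3.1 gives the cost of each up to absolute constants, and one Gaussian construction meets both bounds.

We have not determined the sharp constants in Theorems 3.1 and 3.4, and we have no explicit matrices that attain these bounds. We also do not know whether Theorem 3.3 has a counterpart for the squared error under Gaussian noise.
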